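# Heavy-Tailed Noise Makes Leave-One-Out Cross-Validation Consistent for Forward Selection with Gaussian Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Leave-one-out cross-validation (LOO) is the standard example of an inconsistent model selector. We show that sufficiently heavy-tailed noise makes it consistent. Suppose that the predictors are Gaussian and that the effective number of spurious predictors diverges, more slowly than exponentially in $n$. Suppose also that the noise obeys no central limit theorem along any subsequence, as for Student's $t_\nu$ with $\nu<2$. Then Forward Selection (FS), stopped at the first local minimum of the LOO curve, recovers a true model of fixed size under a signal margin condition. If the noise tails are regularly varying and each true predictor is independent of all other predictors, LOO has the same limiting success probability as FS with the model size known.

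The tail condition is sharp: in the null model with independent predictors, it is necessary and sufficient for consistency along all such dimension sequences. For $t_2$ noise in that model, LOO changes from overfitting to consistency at $\log p=n^{1/2+o(1)}$. Under the same tail condition, with bounded eigenvalues and a beta-min condition, we also prove consistency of best subset selection tuned by minimizing LOO over a growing range of model sizes.

## 1 Introduction

Greedy variable selection needs a stopping rule, and analysts usually get one from cross-validation (CV). When the goal is to identify the true model, the theory advises training on a vanishing fraction of the data. LOO does the opposite, and is known to overfit (Shao, 1993).

Wieczorek (2018) carried this advice over to FS with sequential cross-validation (SeqCV), assuming sub-Gaussian noise. That thesis also simulates $t_2$ noise, which its theory does not cover, and finds that low training ratios appear to suffer most. This prompts our question. *Can heavy tails reverse the advice, so that one should train on as much data as possible? If so, for exactly which noise distributions?*

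Consider the model
$$Y_i=\mathbf X_i^T\beta+\epsilon_i,\qquad i=1,\dots,n,$$
with Gaussian $\mathbf X_i\in\mathbb R^p$, true model $J_*=\{j:\beta_j\ne0\}$, and $k=|J_*|$. The dividing line turns out to be
$$\liminf_{x\to\infty}\ \frac{x^2\,\mathbb P(|\epsilon_1|>x)}{\mathbb E[\epsilon_1^2;\,|\epsilon_1|\le x]}>0. \tag{1.1}$$
By a theorem of Lévy (1937), (1.1) says that no subsequence of centered and scaled noise sums has a nondegenerate normal limit. In Section 2.1 we prove that under (1.1), with many spurious predictors, fixed $k$, and enough signal,
$$\mathbb P\big(\hat J_{\hat k}=J_*\big)\to1,$$
where $\hat J_t$ is the FS model after $t$ steps and $\hat k$ is chosen by LOO. Section 2.2 shows that (1.1) cannot be weakened. Section 3 treats best subset selection.

### 1.1 Motivation

Once FS has found the true variables, it adds the spurious variable that best fits the noise. Deleting a case with a small error does not change that choice. LOO therefore tests the variable on a case that helped to select it, and is too optimistic. A case with a very large error behaves differently. When it is held out it provides an honest test. When it is not, it inflates the spurious coefficient, and the other test cases expose this.

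We make this balance exact in the null model. If the large errors carry a share $\theta$ of the noise sum of squares, then LOO estimates the harm done by the spurious variable as $2\theta-1$ times its true value. So LOO stops correctly when they carry more than half.

### 1.2 Related work

**Stopping rules.** For a fixed list of linear models, LOO behaves like AIC (Stone, 1977), and consistency requires a vanishing training fraction (Shao, 1993; Zhang, 1993). Small training sets also underlie the high-dimensional results of Feng and Yu (2019) and the results for FS of Wieczorek (2018) and Wieczorek and Lei (2022). Yang (2007) allows the training set to dominate when a competitor converges at a nonparametric rate, but the validation set must still grow. Lei (2025) gives a recent account of the subject. To our knowledge, no earlier result establishes selection consistency of LOO for least squares FS or best subsets.

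**Instability.** Breiman (1996) attributed the poor performance of LOO in subset selection to instability. In our setting, sensitivity to a few cases is what makes LOO work. We use the known fact that an empirical risk minimizer has a LOO loss at least as large as its in-sample loss, case by case (Kearns and Ron, 1999; Mukherjee et al., 2006). Our main step is to apply it only to the cases with small errors.

**Heavy tails.** The closest precedent is the consistency of AIC-type order selection for infinite-variance autoregressions (Bhansali, 1988; Knight, 1989). There the regressors are themselves heavy-tailed, and spurious coefficients converge unusually fast. Our regressors are Gaussian, and AIC still overfits (Section 4.1). Robust losses (Sun et al., 2020) address the different problem of improving the fitted path. We keep the least squares path and study only its stopping rule.

### 1.3 Notation and definitions

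The design matrix $\mathbf X$ has rows $\mathbf X_i$, columns $X_j$, and true columns $\mathbf X_*$. No intercept is fitted. Let $\beta_{min}=\min_{j\in J_*}|\beta_j|$. Let $Q$ project onto the orthogonal complement of the columns of $\mathbf X_*$, and let $\hat\epsilon=Q\epsilon$.

Let $\mathbf Z$ hold the population residuals of the spurious predictors on the true ones. We measure the effective number of spurious predictors through
$$w=\mathbb E\max_{h\notin J_*}\frac{|Z_{1h}|}{\operatorname{sd}(Z_{1h})}.$$
Always $w^2\le2\log(2p)$. For independent predictors, $w^2\sim2\log(p-k)$ as $p-k\to\infty$.

Unmarked norms are Euclidean. The positive constants $c,C$ may change between lines. For random $B$, the notation $A=o_P(B)$ means that $A/B\to0$ in probability, and similarly for $O_P$.

### 1.4 Background

At each step, FS adds the variable that most reduces the residual sum of squares (RSS), with ties broken by a fixed rule. Let $\hat\beta_t^{(i)}$ be the fit after $t$ steps when the whole search is rerun without case $i$. Define
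$$\mathrm{CV}(t)=\sum_{i=1}^n\big(Y_i-\mathbf X_i^T\hat\beta_t^{(i)}\big)^2,\qquad \hat k=\min\{t\ge0:\mathrm{CV}(t)\le\mathrm{CV}(t+1)\},$$
taking the last step if no such $t$ exists. This is Wieczorek's SeqCV rule with $n$ folds. The selected model $\hat J_{\hat k}$ comes from the full-data path.

## 2 Model-selection consistency of FS with LOO

### 2.1 Sufficient conditions

**Assumption 1.** *The rows of $\mathbf X$ are iid $N(0,\Sigma)$, with $\Sigma$ positive definite. The errors are independent of $\mathbf X$ and iid from a fixed distribution other than the point mass at zero.*

**Assumption 2.** *The noise satisfies (1.1).*

By Karamata's theorem, this holds whenever $\mathbb P(|\epsilon_1|>x)$ is regularly varying with index $-\alpha$ for some $0<\alpha<2$. Symmetry is not required.

**Assumption 3.** *As $n\to\infty$, we have $k=o(n)$, $w\to\infty$, and $w^2=o(n)$.*

Let $\mathcal P$ be the event that each of the $n$ LOO paths has the model $J_*$ at step $k$.

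**Theorem 2.1.** *Assume 1, 2, and 3. Then $\mathbb P(\mathcal P\cap\{\hat k>k\})\to0$.*

*Proof.* Let $H$ index the $\lfloor w\rfloor$ largest $|\epsilon_i|$. Then $|H|=o(n)$ and $\|\hat\epsilon_H\|_1\le\sqrt w\,\|\hat\epsilon\|$. Since $\|\hat\epsilon-\epsilon\|^2=O_P(k/n)\|\epsilon\|^2$, Lemma 5.4 gives $\|\hat\epsilon_H\|/\|\hat\epsilon\|\to1$ in probability. Apply Proposition 2.6 with $\theta=1$. □

Theorem 2.1 needs no coherence or eigenvalue condition. For consistency, FS must also find the true variables, and LOO must not stop early. Put
$$v(J)=\mathbb V(\mathbf X_1^T\beta\mid X_{1j},\,j\in J),\qquad \rho_j(J)=\sqrt{v(J)-v(J\cup j)},$$
and define the population margin of FS by
$$\Delta=\min_{J\subsetneq J_*}\Big(\max_{j\in J_*\setminus J}\rho_j(J)-\max_{h\notin J_*}\rho_h(J)\Big).$$

**Assumption 4.** *The size $k\ge1$ and the covariance $\Sigma_*$ of the true predictors do not depend on $n$. Also, $\Delta\ge c\|\beta\|$.*

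The signal may shrink with $n$, and coefficients may be tied. Since $\Delta\le C\beta_{min}$, all nonzero coefficients have the order of $\|\beta\|$.

**Theorem 2.2.** *Assume 1–4. For every fixed $\tau>0$,*
$$\mathbb P\big(\hat J_{\hat k}=J_*\big)\ \ge\ \mathbb P\big(n\Delta\ge(1+\tau)\,w\|\epsilon\|\big)-o(1).$$
*In particular, FS with LOO is model-selection consistent if $w\|\epsilon\|=o_P(n\Delta)$.*

*Proof.* Combine Proposition 2.8 with Theorem 2.1. □

For example, take $\Sigma=I$, fixed nonzero coefficients, and $t_{3/2}$ noise. Then LOO is consistent whenever $p\to\infty$ and $\log p=o(n^{2/3})$.

For regularly varying tails of index $-\alpha$ with $0<\alpha<2$, choose $a_n$ with $n\mathbb P(|\epsilon_1|>a_n)\to1$. Then $\|\epsilon\|^2/a_n^2$ converges in law to the positive stable variable $S$ with $\mathbb Ee^{-tS}=\exp\{-\Gamma(1-\alpha/2)t^{\alpha/2}\}$ (Feller, 1971, XIII.6).

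**Corollary 2.3.** *Assume 1, 3, and 4, with such tails. Let $\Sigma_*=I$, and let the spurious predictors be independent of the true ones, though possibly correlated with each other. If $n\beta_{min}/(wa_n)\to b\in(0,\infty)$, then*
$$\lim\mathbb P\big(\hat J_{\hat k}=J_*\big)=\lim\mathbb P\big(\hat J_k=J_*\big)=\mathbb P(S<b^2).$$

Thus no stopping rule for the full-data FS path does better than LOO in the limit. By the same corollary, a path trained on a fixed fraction $r<1$ of the cases passes through $J_*$ with limiting probability $\mathbb P(S<b^2r^{2-2/\alpha})$. For $1<\alpha<2$ this is strictly smaller, and it vanishes as $r\to0$.

### 2.2 On the effect of the tails

To show that Assumption 2 is sharp, we use the simplest model.

**Assumption 5.** *We have $k=0$, $\Sigma=I$, $p\to\infty$, and $\log p=o(n)$.*

**Theorem 2.4.** *Assume 1. Then $\mathbb P(\hat k=0)\to1$ for every sequence of models satisfying Assumption 5 if and only if (1.1) holds. If (1.1) fails, some such sequence has $\liminf\mathbb P(\hat k=0)=0$.*

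Infinite variance alone is therefore not enough. The $t_2$ distribution has infinite variance but fails (1.1). For it, the outcome depends on the dimension.

**Theorem 2.5.** *Assume 1 and 5, with $t_\nu$ noise and $\log\log p/\log n\to\gamma\in[0,1)$. Then*
$$\mathbb P(\hat k=0)\to\begin{cases}1&\text{if }\nu<2,\text{ or if }\nu=2\text{ and }\gamma>1/2,\\0&\text{if }\nu>2,\text{ or if }\nu=2\text{ and }\gamma<1/2.\end{cases}$$

### 2.3 Supporting results

#### 2.3.1 $\mathbb P(\textit{overfit})$

Consider the procedure that fits $J_*$ together with the spurious variable that most reduces the training RSS. Let $D$ be its LOO sum of squared errors minus that of the fixed model $J_*$. On $\mathcal P$ we have $D=\mathrm{CV}(k+1)-\mathrm{CV}(k)$.

**Proposition 2.6.** *Assume 1 and 3. Let $H$ be a set of cases, determined by $(\mathbf X_*,\epsilon)$, such that for a constant $\theta$,*
$$|H|=o_P(n),\qquad\|\hat\epsilon_H\|_1=o_P(w\|\hat\epsilon\|),\qquad\|\hat\epsilon_H\|^2/\|\hat\epsilon\|^2=\theta+o_P(1).\tag{2.1}$$
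*Then $D\ge(2\theta-1-o_P(1))\,w^2\|\hat\epsilon\|^2/n$.*

**Proposition 2.7.** *Assume 1 and 5, and let $H$ be as above. Put $\pi_i=\max\{\epsilon_i^2/\|\epsilon\|^2,\,1/n\}$, and suppose also that*
$$\eta\equiv\max_{i\notin H}\pi_i\log(e/\pi_i)=o_P(w^{-2}).\tag{2.2}$$
*Then $D=(2\theta-1+o_P(1))\,w^2\|\epsilon\|^2/n$.*

In this null model, $w^2\|\epsilon\|^2/n$ is asymptotic to $n$ times the true excess risk of the one-step fit, by (5.3) below. This is the factor $2\theta-1$ described in Section 1.1.

#### 2.3.2 $\mathbb P(\textit{underfit})$

**Proposition 2.8.** *Assume 1–4, fix $\tau>0$, and let $E=\{n\Delta\ge(1+\tau)w\|\epsilon\|\}$. On $E$, outside an event of vanishing probability, $\mathcal P$ holds, $\hat J_k=J_*$, and $\mathrm{CV}(0)>\dots>\mathrm{CV}(k)$.*

## 3 Best subset selection with full cross-validation

The phenomenon extends beyond greedy search and local minima. Let $\mathrm{CV}_{BS}(m)$ be the LOO sum of squared errors for least squares over $\{b:\|b\|_0\le m\}$, with the search repeated after each deletion. Minimize it over $0\le m\le K$, and select the full-data best subset of that size. Write $L_r=\sqrt{r\log(ep/r)}$.

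**Theorem 3.1.** *Assume 1 and 2, with the eigenvalues of $\Sigma$ in $[c,C]$. Let $1\le k\le K\le p$, where all three may grow. Suppose that*
$$p/k\to\infty,\qquad L_K^2=o(n),\qquad L_k\|\epsilon\|=o_P(n\beta_{min}).$$
*Then the selected subset equals $J_*$ with probability tending to one.*

If $p=o(n)$, we may take $K=p$, so that all subsets compete.

## 4 Conclusions

### 4.1 Summary and discussion

With Gaussian predictors and many spurious candidates, noise satisfying (1.1) removes the need for a large validation set. It also separates LOO from AIC. By (5.3), adding the best spurious variable to $J_*$ lowers $n\log\mathrm{RSS}$ by $(1+o_P(1))w^2$. So AIC accepts that variable with probability tending to one, while LOO rejects it.

Heavy tails still make the true variables harder to find, as the factor $\|\epsilon\|$ in our signal conditions shows. The optimality in Corollary 2.3 is among stopping rules for least squares FS, and not among all selection methods.

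### 4.2 Future work

Our proofs rely on Gaussian predictors, and we make no claim for other designs. For FS we allow growing $k$ only in Theorem 2.1, and we have not treated the global minimizer of the LOO curve. The boundary $\nu=2$, $\gamma=1/2$ also remains open.

## 5 Proofs and Lemmas

Let $q_i$ be column $i$ of $Q$, let $h_i=1-\|q_i\|^2$ be the leverage, and let $\kappa_i=(1-h_i)^{-2}$. By Lemma 5.3, $\max_i\kappa_i=1+o_P(1)$. Let $Q_H$ project onto the orthogonal complement of the columns of $\mathbf X_*$ and the coordinate vectors indexed by $H$. Write $Q_i=Q_{\{i\}}$.

The matrix $\mathbf Z$ is independent of $(\mathbf X_*,\epsilon)$, and we apply Gaussian inequalities to it conditionally on them. For a coefficient vector $u$, let $\sigma(u)$ be the standard deviation of its inner product with one row of the matrix it multiplies. The *width* of a set of vectors with $\sigma(u)=1$ is the expected supremum of those inner products.

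Let $\mathcal F$ be a finite union of affine subspaces. Consider fitting $\epsilon$ by least squares on $(\mathbf X_*,\mathbf Z)$, with the coefficients of $\mathbf Z$ restricted to $\mathcal F$. Call these coefficients $\hat u$ on the full sample and $\hat u_i$ without case $i$. Let $D(\mathcal F)$ be the LOO sum of squared errors of this fit, minus that of the fit on $\mathbf X_*$ alone.

For a set $H$, put $f_i=\kappa_i\hat\epsilon_i\mathbf 1\{i\notin H\}$. Lemma 5.1 gives
$$D(\mathcal F)\ \ge\ \|Q_H\mathbf Z\hat u\|^2-2f^TQ\mathbf Z\hat u-2\sum_{i\in H}\kappa_i|\hat\epsilon_i|\,\sigma(\hat u_i)\,|\xi_i|.\tag{5.1}$$
Here $\xi_i$, given $(\mathbf X_*,\epsilon,Q_i\mathbf Z)$, is centered normal with variance at most one. If $0\in\mathcal F$, comparison with $u=0$ also gives
$$\|Q_i\mathbf Z\hat u_i\|^2\le2\epsilon^TQ_i\mathbf Z\hat u_i.\tag{5.2}$$

### 5.1 Proofs

#### 5.1.1 Proof of Proposition 2.6

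Let $\mathcal F$ be the 1-sparse vectors. Adding $X_h$ or $Z_h$ to $\mathbf X_*$ gives the same predictions, and $Y-\epsilon$ lies in the span of $\mathbf X_*$. Hence $D=D(\mathcal F)$. Rescale so that $\|\hat\epsilon\|=1$. The set $\mathcal T=\{u\in\mathcal F:\sigma(u)=1\}$ has width $w$, so the near-isometry (5.6) applies to $Q$, $Q_H$, and every $Q_i$.

**The full-data fit.** Write $\hat u=su_0$ with $u_0\in\mathcal T$ and $s\ge0$. Then $u_0$ maximizes $\hat\epsilon^T\mathbf Zu/\|Q\mathbf Zu\|$ over $\mathcal T$, and $s=\hat\epsilon^T\mathbf Zu_0/\|Q\mathbf Zu_0\|^2$. By Lemma 5.2(b) and (5.6),
$$\hat\epsilon^T\mathbf Zu_0=(1+o_P(1))w,\qquad s=(1+o_P(1))w/n.\tag{5.3}$$

**Cases outside $H$.** We have $f^T\hat\epsilon=1-\theta+o_P(1)$ and $\|f\|\le1+o_P(1)$. For fixed real $\lambda$, the inequality $x\le(1+x^2)/2$ gives
$$\|\hat\epsilon+\lambda Qf\|\le1+\lambda(1-\theta)+\lambda^2/2+o_P(1).$$
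Apply Lemma 5.2(b) to this vector and subtract the first relation in (5.3):
$$\lambda f^TQ\mathbf Zu_0\le\big(\lambda(1-\theta)+\lambda^2/2+o_P(1)\big)w.$$
Taking small $\lambda$ of both signs shows that $f^TQ\mathbf Zu_0=(1-\theta+o_P(1))w$. Therefore
$$\|Q_H\mathbf Z\hat u\|^2-2f^TQ\mathbf Z\hat u=(2\theta-1+o_P(1))\,w^2/n.\tag{5.4}$$

**Cases in $H$.** Let $F_i=\sup_{u\in\mathcal T}\epsilon^TQ_i\mathbf Zu$. By (5.2) and (5.6), with probability tending to one, $\sigma(\hat u_i)\le4F_i/n$ for all $i$. Since $\|Q_i\epsilon\|\le1$, Lemma 5.2(b) gives
$$\mathbb E[F_i^2\xi_i^2\mid\mathbf X_*,\epsilon]\le w^2+1.$$
By Markov's inequality, the last sum in (5.1) is $O_P(\|\hat\epsilon_H\|_1w/n)=o_P(w^2/n)$. Together with (5.4), this proves the claim. □

#### 5.1.2 Proof of Proposition 2.7

Here $Q=I$ and $\mathbf Z=\mathbf X$. Rescale so that $\|\epsilon\|=1$. We first show that deleting a case outside $H$ does not change the selected variable.

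Write $U_j=X_j/\|X_j\|=r_j\epsilon+\sqrt{1-r_j^2}\,\Omega_j$. Given $\epsilon$, the $\Omega_j$ are iid uniform on the unit sphere of $\epsilon^\perp$, independently of the iid $r_j$. Relabel the columns so that $t_m=\sqrt n|r_m|$ decreases in $m$. This leaves the $\Omega_m$ iid.

FS selects column 1, and $t_1=(1+o_P(1))w$ by (5.3). Without case $i$, it maximizes
$$t_{im}=\frac{\sqrt n\,|r_m-\epsilon_iU_{im}|}{\sqrt{1-U_{im}^2}}.$$

**Gaps.** Before sorting, each $t_j$ has a density $g(t)\propto(1-t^2/n)^{(n-3)/2}$. For large $n$, $|(\log g)'|\le6w$ on $[0,3w]$. Integrating $g$ over $[t,t+1/w]$ shows that its hazard rate is at most $Cw$ on $[0,2w]$.

The cumulative hazard turns the $t_m$ into exponential order statistics. Their successive spacings have the joint law of $(V_l/l)_{l<p}$, with $V_l$ iid standard exponential. So on $\{t_1\le2w\}$,
$$w(t_1-t_m)\ \ge\ c\sum_{l<m}V_l/l\ \ge\ \Lambda(1+\log m),\qquad2\le m\le p,\tag{5.5}$$
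where $1/\Lambda=O_P(1)$. The last step holds because $\sum_l(V_l-1)/l$ converges almost surely.

**Perturbations.** Concentration on the sphere gives $\mathbb P(|\Omega_{im}|>x\mid\epsilon)\le2e^{-(n-1)x^2/2}$. Take $x^2=4\log(em/\pi_i)/(n-1)$. A union bound over $m$ and $i\notin H$ has failure probability at most $C\sum_{i\notin H}\pi_i^2\le C\eta$.

Also, $\sqrt n|r_m\epsilon_i|\le t_1\sqrt\eta=o_P(1)$ for $i\notin H$. Hence, with probability tending to one, $nU_{im}^2\le C\log(em/\pi_i)$ for all these $i,m$, and so
$$\max\{n\epsilon_i^2U_{im}^2,\ U_{im}^2\}\le C\eta(1+\log m).$$
The right side is uniformly $o_P(1)$, because $\log p\le Cw^2$. It follows that
$$w|t_{im}-t_m|\le C(w\sqrt\eta+w^2\eta)(1+\log m)=o_P(1)(1+\log m).$$
By (5.5), with probability tending to one, column 1 wins for every $i\notin H$.

**The LOO sum.** On this event, the LOO error of a case $i\notin H$ is $d_i/(1-U_{i1}^2)$, where $d=\epsilon-r_1U_1$ is the full-data residual. For $0\le x\le1/2$ we have $0\le(1-x)^{-2}-1\le6x$. Replacing these LOO errors by $d_i$ therefore changes $D$ by at most
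$$6\sum_{i\notin H}U_{i1}^2d_i^2\ \le\ Cr_1^2\max_{i\notin H}(\epsilon_i^2+U_{i1}^2)+C\sum_i\epsilon_i^2\Omega_{i1}^2\ =\ o_P(w^2/n).$$
Here we used $\mathbb E[\Omega_{i1}^2\mid\epsilon]\le1/(n-1)$ and $w\to\infty$. After this replacement, the cases outside $H$ contribute exactly the left side of (5.4).

The cases in $H$ contribute $\sum_{i\in H}\{\sigma(\hat u_i)^2\xi_i^2-2\epsilon_i\sigma(\hat u_i)\xi_i\}$. By the last part of the preceding proof, this is
$$O_P\big(|H|w^2/n^2+\|\epsilon_H\|_1w/n\big)=o_P(w^2/n).\qquad\square$$

#### 5.1.3 Proof of Proposition 2.8

For $J\subsetneq J_*$ and $j\notin J$, let $z_j$ be the unit vector along the residual of $X_j$ on $\mathbf X_J$. FS maximizes $|T_j|$, where $T_j=\langle Y,z_j\rangle$. There are boundedly many sets $J$. On $E$ we have $\|\epsilon\|\le Cn\|\beta\|/w$.

**The true variables enter first.** The vectors with $\sigma(u)=1$ supported on $J_*$ and one more coordinate have width at most $w+\sqrt k$. So (5.6) holds for them on the full sample and on all LOO samples. The quantity $\langle\mathbf X\beta,z_j\rangle^2$ is the difference of the noise-free RSS values of $J$ and $J\cup j$. Thus, uniformly over $j$, $J$, and these $n+1$ samples,
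$$|\langle\mathbf X\beta,z_j\rangle|=\sqrt n\,\big(\rho_j(J)+o_P(\|\beta\|)\big).$$

By Lemma 5.2(b,c), with the same uniformity, $|\langle\epsilon,z_j\rangle|\le(1+o_P(1))w\|\epsilon\|/\sqrt n$. For $j\in J_*$ the bound improves to $O_P(\|\epsilon\|/\sqrt n)$.

On $E$, the best true score therefore exceeds every spurious score. This gives $\mathcal P$ and $\hat J_k=J_*$. The same estimates show that each selected variable has $\rho_j(J)\ge\Delta/2$.

**Most deletions preserve the order of entry.** Put $s=\max\{\|\beta\|,\|\epsilon\|/\sqrt n\}$ and $\hat\Sigma=\mathbf X_*^T\mathbf X_*/n$. For distinct $j,l\in J_*\setminus J$ and either sign,
$$T_j\pm T_l=\sqrt n\,\psi(\hat\Sigma)^T\beta+\|\epsilon\|\,\|z_j\pm z_l\|\,\omega,$$
where $\psi$ is a fixed function, smooth near $\Sigma_*$. By rotation invariance, $\omega$ is independent of $(\hat\Sigma,\epsilon)$ and distributed as one coordinate of a uniform unit vector in $\mathbb R^n$. The norm $\|z_j\pm z_l\|$ has a positive limit.

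Multiplying $X_j$ by $\lambda>0$ leaves $z_j$ and $z_l$ unchanged. The derivative of the first term at $\lambda=1$ is therefore
$$\beta_j\langle X_j,z_j\rangle\big(1\pm\langle z_j,z_l\rangle\big).$$
At $\hat\Sigma=\Sigma_*$ this is a nonzero constant times $\sqrt n\beta_j$. So the gradient of $\psi^T\beta$ at $\Sigma_*$ has norm of order $\|\beta\|$.

The pair $(\sqrt n(\hat\Sigma-\Sigma_*),\sqrt n\,\omega)$ has a nondegenerate normal limit, with the first component viewed in the space of symmetric matrices. Given $\epsilon$, the delta method writes $(T_j\pm T_l)/s$ as a constant, plus a linear form in this pair with norm of order one, plus $o_P(1)$. Hence $s/|T_j\pm T_l|=O_P(1)$.

Let $x_i$ be row $i$ of $\mathbf X_*$, and let $H$ index the $\lfloor w\rfloor$ largest $|\epsilon_i|$. We have $\max_i\|x_i\|^2=O_P(\log n)$, and by Lemma 5.4,
$$\max_{i\notin H}\|x_i\||\epsilon_i|\le\Big(\sum_{i\notin H}\|x_i\|^2\epsilon_i^2\Big)^{1/2}=o_P(\|\epsilon\|).$$

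For $j\in J_*$, the score $T_j/\sqrt n$ is smooth in $\hat\Sigma$ and linear in $\mathbf X_*^TY/n=O_P(s)$. Deleting case $i$ from these two sums changes $T_j$ by
$$O_P(n^{-1/2})\big(s\log n+\|x_i\||\epsilon_i|\big),$$
which is $o_P(s)$ uniformly over $i\notin H$. So these deletions all preserve the full-data order of entry.

**The LOO curve decreases.** For a fixed $J\subseteq J_*$, the population residual vector is $R=\epsilon+\zeta$. Here $\zeta$ has iid $N(0,v(J))$ entries and is independent of $(\mathbf X_J,\epsilon)$. By Lemma 5.3, the LOO sum of the fixed model $J$ equals
$$\|\epsilon\|^2+nv(J)+O_P\big(\sqrt n\|\beta\|^2+\|\beta\|\|\epsilon\|+\|\epsilon\|^2/n\big).$$
The error term is $o_P(n\|\beta\|^2)$ on $E$.

For $t\le k$, only the cases in $H$ can make $\mathrm{CV}(t)$ differ from this quantity at $J=\hat J_t$. Since $\max_i\|x_i\||\epsilon_i|=O_P(\|\epsilon\|)$, all LOO coefficients in submodels of $J_*$ are uniformly $O_P(\|\beta\|)$ on $E$. So the difference is
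$$O_P\big(\|\beta\|\|\epsilon\|\sqrt w+\|\beta\|^2w\big)=o_P(n\|\beta\|^2).$$
Thus $\mathrm{CV}(t-1)-\mathrm{CV}(t)\ge n\Delta^2/4-o_P(n\|\beta\|^2)$ for $1\le t\le k$. Assumption 4 completes the proof. □

#### 5.1.4 Proof of Corollary 2.3

Here $\Delta=\beta_{min}$. The law of $S$ is continuous, so Theorem 2.2 gives $\liminf\mathbb P(\hat J_{\hat k}=J_*)\ge\mathbb P(S<b^2)$. Since $\hat J_{\hat k}=J_*$ implies $\hat J_k=J_*$, it remains to bound the probability of the latter event from above.

Use the score estimates at the start of the preceding proof, which do not require $E$. For every $J\subsetneq J_*$ and spurious $h$, we have $\rho_h(J)=0$. Writing $P_J$ for the projection onto the columns in $J$,
$$\langle\epsilon,z_h\rangle^2=\|P_{J\cup h}\epsilon\|^2-\|P_J\epsilon\|^2\ \ge\ \frac{\langle\epsilon,X_h\rangle^2}{\|X_h\|^2}-O_P(\|\epsilon\|^2/n).$$
By Lemma 5.2, the best spurious score is at least $(1-o_P(1))w\|\epsilon\|/\sqrt n-o_P(\sqrt n\beta_{min})$. The weakest true variable scores at most $(1+o_P(1))\sqrt n\beta_{min}+O_P(\|\epsilon\|/\sqrt n)$.

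So on $\{n\beta_{min}\le(1-\tau)w\|\epsilon\|\}$, outside an event of vanishing probability, a spurious variable enters before the weakest true one. Let $n\to\infty$ and then $\tau\to0$. □

#### 5.1.5 Proof of Theorem 2.4

Sufficiency is Theorem 2.1, since $\mathcal P$ always holds when $k=0$.

Suppose (1.1) fails. Put $G(x)=\mathbb P(|\epsilon_1|>x)$ and $V(x)=\mathbb E[\epsilon_1^2;|\epsilon_1|\le x]$. Choose $x_l\to\infty$ with $G(x_l)=o(V(x_l)/x_l^2)$. Then choose increasing integers $n_l$ with
$$n_lG(x_l)\to0,\qquad n_lV(x_l)/x_l^2\to\infty,$$
passing to a subsequence if needed.

At sample size $n_l$, all $|\epsilon_i|\le x_l$ with probability tending to one. The truncated sum of squares has mean $n_lV(x_l)$ and variance at most $n_lx_l^2V(x_l)$. By Chebyshev's inequality, $\max_i|\epsilon_i|/\|\epsilon\|\to0$ in probability.

With $H=\emptyset$, we thus have $\eta=o_P(1)$ along $(n_l)$. If $p\to\infty$ slowly enough, then (2.2) holds along this subsequence. Proposition 2.7 with $\theta=0$ gives $\mathbb P(D<0)\to1$ there. □

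#### 5.1.6 Proof of Theorem 2.5

The case $\nu<2$ follows from Theorem 2.1. Otherwise we apply Proposition 2.7 with $H=\{i:|\epsilon_i|>x_n\}$. Note that $w^2=n^{\gamma+o(1)}$. Both choices of $x_n$ below equal $n^{(1-\gamma)/2+o(1)}$, so $|H|=o_P(n)$. Also,
$$w^2\eta\le w^2\big(x_n^2/\|\epsilon\|^2+1/n\big)\log(en).$$

**Case $\nu=2$.** As $x\to\infty$, we have $G(x)\sim x^{-2}$, $V(x)\sim2\log x$, and
$$\mathbb E[\epsilon_1^4;|\epsilon_1|\le x]=O(x^2),\qquad\mathbb E[|\epsilon_1|;|\epsilon_1|>x]=O(1/x).$$
Truncation at $\sqrt{n\log n}$ and Chebyshev's inequality give $\|\epsilon\|^2=(1+o_P(1))n\log n$.

Take $x_n=\sqrt n/(w\log^{1/4}n)$. Then (2.2) holds, and $\|\epsilon_H\|_1=O_P(n/x_n)=o_P(w\|\epsilon\|)$. Chebyshev's inequality also gives $\sum_{i\notin H}\epsilon_i^2=(1-\gamma+o_P(1))n\log n$. Hence $\theta=\gamma$.

**Case $\nu>2$.** Now $\|\epsilon\|^2/n$ has a positive finite limit, and $\mathbb E|\epsilon_1|^{2+\delta}<\infty$ for some $\delta>0$. Take $x_n=\sqrt n/(w\log n)$. Then (2.2) holds, $\|\epsilon_H\|_1=O_P(nx_n^{-1-\delta})=o_P(w\sqrt n)$, and $\theta=0$.

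In both cases $\hat k=0$ exactly when $D\ge0$, so the sign of $2\theta-1$ determines the limit. □

#### 5.1.7 Proof of Theorem 3.1

For standard Gaussian rows in $\mathbb R^d$, the $r$-sparse unit vectors have width of order $\sqrt{r\log(ed/r)}$ (Plan and Vershynin, 2013). By the Sudakov–Fernique inequality, the same holds when the covariance has eigenvalues in $[c,C]$. This covers both $\mathbf X$ and $\mathbf Z$. In particular, (5.6) applies to all $3K$-sparse vectors. The statements below hold with probability tending to one.

**Underfitting.** Suppose $\|b\|_0\le2k$ and $b$ omits a true variable. Then $u=b-\beta$ is $3k$-sparse and $\sigma(u)\ge c\beta_{min}$. By Lemma 5.2, on the full sample and on every LOO sample, the RSS of $b$ exceeds that of $\beta$ by at least
$$\tfrac n2\sigma(u)^2-CL_k\|\epsilon\|\sigma(u)\ \ge\ cn\beta_{min}^2.$$
Hence on all these samples, the best subsets of sizes $k$ through $2k$ contain $J_*$. Lemma 5.3 then gives $\mathrm{CV}_{BS}(k)=\|\epsilon\|^2(1+O_P(k/n))$.

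For $m<k$, the casewise inequality in Lemma 5.1 bounds $\mathrm{CV}_{BS}(m)$ below by the full-data RSS. This is at least $\|\epsilon\|^2+cn\beta_{min}^2$, which exceeds $\mathrm{CV}_{BS}(k)$.

**Overfitting.** Let $k<m\le K$ and $r=m-k$. We use (5.1) in two ways.

- If $m\le2k$, let $\mathcal F$ be the $r$-sparse vectors. Then $D(\mathcal F)=\mathrm{CV}_{BS}(m)-\mathrm{CV}_{BS}(k)$.
- If $m>2k$, force no variables into the fit, so that $Q=I$ and $\mathbf Z=\mathbf X$. Let $\mathcal F=\{b-\beta:\|b\|_0\le m\}$. Then $D(\mathcal F)=\mathrm{CV}_{BS}(m)-\|\epsilon\|^2$.

In both cases $\mathcal F$ contains every $r$-sparse vector on the spurious coordinates, and contains only $3r$-sparse vectors. Let $H$ index the $N=\lfloor\sqrt{L_1}\rfloor$ largest $|\epsilon_i|$. By Lemma 5.4, $\|f\|=o_P(\|\hat\epsilon\|)$, and $\|\hat\epsilon\|=(1+o_P(1))\|\epsilon\|$. Rescale $\epsilon$ and $\mathcal F$ so that $\|\hat\epsilon\|=1$.

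The following bounds hold simultaneously over $r$:

1. Some $r$-sparse $u$ on the spurious coordinates has $\sigma(u)=1$ and $\hat\epsilon^T\mathbf Zu\ge cL_r$.
2. For each of $y=\hat\epsilon$, $y=Qf$, and $y=Q_i\epsilon$ with $i\in H$, every $3r$-sparse $u$ has $y^T\mathbf Zu\le CL_r\|y\|\sigma(u)$.
3. For $i\in H$, we have $|\xi_i|\le\sqrt{L_r}$.

Indeed, by Lemma 5.2(b) and the normal tail bound, the total failure probability is at most $CN\sum_re^{-cL_r}$. This tends to zero because $L_r\ge(L_1+\sqrt r)/2$.

By the first bound and (5.6), the fit $\hat u$ lowers the RSS by at least $cL_r^2/n$. By the second, it lowers the RSS by at most $CL_r\sigma(\hat u)$. So $\sigma(\hat u)\ge cL_r/n$. Also, (5.2) and the second bound give $\sigma(\hat u_i)\le CL_r/n$ for $i\in H$. Substituting into (5.1), uniformly in $r$,
$$D(\mathcal F)\ \ge\ \tfrac n2\sigma(\hat u)^2-o_P(1)L_r\sigma(\hat u)-CL_r^{7/4}/n\ \ge\ cL_r^2/n.$$

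This settles $m\le2k$. For $m>2k$, undoing the scaling gives $\mathrm{CV}_{BS}(m)\ge\|\epsilon\|^2(1+cL_k^2/n)$. This exceeds $\mathrm{CV}_{BS}(k)$ because $L_k^2/k\to\infty$. □

### 5.2 Lemmas

**Lemma 5.1.** *For every $i$, $(\hat\epsilon_i-q_i^T\mathbf Z\hat u_i)^2\ge(\hat\epsilon_i-q_i^T\mathbf Z\hat u)^2$. Moreover, (5.1) holds. Both statements remain true when no variables are forced into the fit.*

*Proof.* For a response $R$ regressed on $\mathbf X_*$ without case $i$, the standard deletion formulas give training RSS $\|Q_iR\|^2$ and prediction error $q_i^TR/(1-h_i)$. They also give
$$\|QR\|^2=\|Q_iR\|^2+(q_i^TR)^2/(1-h_i).$$
Take $R=\epsilon-\mathbf Zu$. Over $\mathcal F$, $\hat u$ minimizes the left side, while $\hat u_i$ minimizes the first term on the right. This proves the casewise inequality. The same formulas give
$$D(\mathcal F)=\sum_i\kappa_i\big\{(\hat\epsilon_i-q_i^T\mathbf Z\hat u_i)^2-\hat\epsilon_i^2\big\}.$$

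For $i\notin H$, replace $\hat u_i$ by $\hat u$. Then use $\kappa_i\ge1$ and $\sum_{i\notin H}(q_i^T\mathbf Z\hat u)^2\ge\|Q_H\mathbf Z\hat u\|^2$.

For $i\in H$, drop the nonnegative quadratic term and write $q_i^T\mathbf Z\hat u_i=\sigma(\hat u_i)\xi_i$, with $\xi_i=0$ if $\hat u_i=0$. Given $(\mathbf X_*,\epsilon)$, the fit $\hat u_i$ depends only on $Q_i\mathbf Z$. This matrix is independent of $q_i^T\mathbf Z$ because $Q_iq_i=0$. Since $\|q_i\|\le1$, the variable $\xi_i$ has the stated conditional law. □

**Lemma 5.2.** *Let $\mathbf G$ have $n$ iid centered Gaussian rows. Let $\mathcal T$ be a symmetric set of vectors with $\sigma(u)=1$, of width $w_{\mathcal T}$. Let $\Pi$ be an orthogonal projection of rank $d$, and let $y\ne0$ be a vector, both independent of $\mathbf G$.*

*(a) With probability at least $1-2e^{-t^2/2}$, we have $\big|\|\Pi\mathbf Gu\|-\sqrt d\big|\le w_{\mathcal T}+1+t$ for all $u\in\mathcal T$. Hence, if $w_{\mathcal T}^2=o(n)$, then*
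$$\|\Pi\mathbf Gu\|^2=(1+o_P(1))\,n\tag{5.6}$$
*uniformly over $\mathcal T$ and over any $n+2$ such projections whose ranks are uniformly $n-o_P(n)$.*

*(b) The variable $\sup_{u\in\mathcal T}y^T\mathbf Gu/\|y\|$ has mean $w_{\mathcal T}$ and variance at most one. It deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$.*

*(c) Let $y^{(i)}$ be $y$ with entry $i$ set to zero. For fixed $\tau>0$,*
$$\max_i\sup_{u\in\mathcal T}y^{(i)T}\mathbf Gu\le\|y\|\big((1+\tau)w_{\mathcal T}+O_P(1)\big).$$

*Proof.* The first claim in (a) is the inequality of Gordon (1988). For (5.6), take $t=2\sqrt{\log n}$ and use a union bound. Part (b) is Gaussian concentration together with the Gaussian Poincaré inequality, since $\mathbf G^Ty/\|y\|$ is distributed as one row.

For (c), let $\|y\|=1$. At most $\tau^{-2}$ indices have $|y_i|>\tau$, and (b) handles each of these. For the others, put $\zeta_i=\sup_{u\in\mathcal T}\mathbf G_i^Tu-w_{\mathcal T}$. The supremum for $y^{(i)}$ exceeds that for $y$ by at most $\tau w_{\mathcal T}+|y_i\zeta_i|$. Finally, $\mathbb E\max_iy_i^2\zeta_i^2\le\mathbb E\sum_iy_i^2\zeta_i^2\le1$. □

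**Lemma 5.3.** *Assume 1. Let $|J|=o(n)$, and let $R$ be independent of $\mathbf X_J$. Then the largest leverage of $\mathbf X_J$ is $o_P(1)$. The LOO sum of squared errors for regressing $R$ on $\mathbf X_J$ is $\|R\|^2(1+O_P(|J|/n))$.*

*Proof.* Let $P$ be the hat matrix. Then $1-P_{ii}$ is the minimum over $u\ne0$ of the fraction of $\|\mathbf X_Ju\|^2$ that remains after deleting row $i$. So (5.6) gives the first claim.

The LOO sum is $\sum_i(R-PR)_i^2/(1-P_{ii})^2$. When all $P_{ii}\le1/2$, it differs from $\|R\|^2$ by at most $C(\|PR\|^2+\sum_iP_{ii}R_i^2)$. Rotation invariance gives $\mathbb EP=(|J|/n)I$, and Markov's inequality completes the proof. □

**Lemma 5.4.** *Assume 1 and 2. If $H$ indexes the $N$ largest $|\epsilon_i|$ and $N\to\infty$, then $\|\epsilon_{H^c}\|=o_P(\|\epsilon\|)$.*

*Proof.* Let $G(x)=\mathbb P(|\epsilon_1|>x)$ and $M(x)=\mathbb E\min\{\epsilon_1^2,x^2\}=\int_0^x2tG(t)\,dt$. By (1.1), there are $B$ and $x_0$ with $M(x)\le Bx^2G(x)$ for $x\ge x_0$. So $(\log M)'\ge2/(Bx)$ almost everywhere on that range, and
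$$M(\tau x)\le\tau^{2/B}M(x)\qquad\text{whenever }0<\tau<1\text{ and }\tau x\ge x_0.$$

Fix $A>0$ and $\tau\in(0,1)$. The function $M(x)/x^2$ is continuous, positive, and tends to zero. Hence there are $x_n\to\infty$ with $nM(x_n)=Ax_n^2$. Then $nG(x_n)\ge A/B$, so $\|\epsilon\|>x_n$ with probability at least $1-e^{-A/B}$.

The expected number of errors with $|\epsilon_i|>\tau x_n$ is at most $A/\tau^2$. They therefore all lie in $H$ with probability tending to one. For large $n$, the remaining errors have expected sum of squares at most $nM(\tau x_n)\le A\tau^{2/B}x_n^2$. Thus for every $\delta>0$,
$$\limsup_{n\to\infty}\mathbb P\big(\|\epsilon_{H^c}\|^2>\delta\|\epsilon\|^2\big)\le e^{-A/B}+A\tau^{2/B}/\delta.$$
Let $\tau\to0$ and then $A\to\infty$. □
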